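\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcS}{\mathcal S}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Moving charts for Grassmann interpolation of analytic curves:\\ rates, constants, and optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation in a chart of the Grassmann manifold $\Gr(n,p)$ retains the Euclidean order of accuracy as the step size tends to zero. We ask what becomes of the geometric rate for analytic data as the number $d$ of samples grows. Polynomial interpolation in a fixed real-analytic chart does not retain it: the rate can be arbitrarily poor for curves with a quadratic basis. The rate is restored if the chart is re-centered after each divided difference, provided that a domain of analyticity is known.

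We then determine the cost of observing subspaces in place of bases. Consider the curves that have a holomorphic basis on the unit disc with singular values in $[1/\kappa,1]$, where $\kappa>1$. Let the samples be exact, and let the nodes and the evaluation point lie in a fixed compact subinterval. For fixed $p$ and $d\to\infty$, the best worst-case error of any method, divided by its Euclidean counterpart, tends to $\kappa^{p+1}/2$ if $\kappa\ge\sqrt2$ and to $\kappa^{p-1}\sqrt{\kappa^2-1}$ otherwise. Uniformly in $n$ and $p$, this ratio is $O(d^{(\kappa^2-1)/2})$, which is sharp up to a factor $\log d$ when $p\ge d$. One scheme, which does not need to know $\kappa$, attains both upper bounds for Lagrange and Hermite data.
\end{abstract}

\noindent\textbf{MSC Classification:} 65D05, 41A25, 30E05, 47A57, 53C30

\section{Introduction}

Parameter-dependent subspaces occur in model reduction, in eigenvalue problems and in Krylov methods. They are expensive to compute, so one samples them at a few parameter values and interpolates. We consider curves
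\[
 f: t\mapsto [Y(t)]\in\Gr(n,p),\qquad Y(t)\in\R^{n\times p},
\]
where $[Y]$ is the orthogonal projector onto the range of $Y$. The basis $Y$ is analytic in $t$, but it is not observed. Only the subspaces $f(t_1),\dots,f(t_d)$ are available, possibly with derivatives.

The usual procedure maps the samples to a chart, interpolates the coordinates, and maps the result back. Jensen and Zimmermann \cite{JZ} carry this out in local coordinates that need no matrix decompositions, and select the chart by volume maximization. They prove that an error of order $h^k$ in the coordinates remains of order $h^k$ on the manifold. Their experiments use two nodes at a time, and they point out that more nodes can be used if all samples fit into one chart.

With many nodes, the quantity of interest is the rate in $d$. If $Y$ is bounded and holomorphic in the Bernstein ellipse with parameter $\rho$, then $d$ samples of $Y$ determine it with error $O(\rho^{-d})$. This leads to the question of the present paper:
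\begin{quote}
\emph{Do $d$ samples of the subspace give the same accuracy as $d$ samples of its basis? If not, how much is lost?}
\end{quote}

\paragraph{Original contribution}
Errors are measured by the sine of the largest principal angle. The samples are exact, and there is one real parameter.

Firstly, a fixed chart loses the rate. For every real-analytic chart and every $\rho>1$, there is a curve with a quadratic basis for which no polynomials in that chart converge at a better geometric rate than $\rho^{-d}$ (Theorem~\ref{thm:charts}). This covers maximum-volume coordinates and Riemannian normal coordinates.

Secondly, the loss can be avoided. We form divided differences in the coordinates of \cite{JZ} and re-center the chart after each one. If an ellipse of analyticity of $Y$ is known, the resulting interpolant converges at the Euclidean rate (Corollary~\ref{cor:cheb}). The curve need not be short or lie in any single chart.

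Thirdly, we determine the loss that no method can avoid. Suppose that $Y$ is holomorphic on the unit disc with singular values in $[1/\kappa,1]$, $\kappa>1$. Let the nodes and the evaluation point lie in $[-r,r]$, with $r<1$ fixed. Write $\Lambda$ for the best worst-case error from subspace samples, divided by the best worst-case error for a holomorphic function bounded by one. For fixed $n>p$,
\begin{equation}\label{eq:Cpk}
 \lim_{d\to\infty}\Lambda=C_{p,\kappa}:=
 \begin{cases}\kappa^{p-1}\sqrt{\kappa^2-1},&1<\kappa\le\sqrt2,\\[2pt]
 \tfrac12\kappa^{p+1},&\kappa\ge\sqrt2,\end{cases}
\end{equation}
see Theorems~\ref{thm:fixed_upper} and~\ref{thm:fixed_lower}. Thus the asymptotic error constant of every method grows exponentially with $p$. Nevertheless, there is a bound that involves neither $n$ nor $p$:
\begin{equation}\label{eq:intro_free}
 \Lambda\le c_1\,d^{(\kappa^2-1)/2}\quad\text{for all }n>p,
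 \qquad
 \Lambda\ge c_2\,\frac{d^{(\kappa^2-1)/2}}{\log d}\quad\text{for }n>p\ge d\ge3 .
\end{equation}
Here $c_1,c_2>0$ depend only on $\kappa$ and $r$, see Theorems~\ref{thm:free_upper} and~\ref{thm:free_lower}. The same interpolant attains the upper bounds in \eqref{eq:Cpk} and \eqref{eq:intro_free}.

\paragraph{State of the art and related work}
Preservation of finite order in manifold interpolation is shown in \cite{Zim20,SK,JZ}. High-degree interpolation in maximum-volume coordinates is treated in \cite{Niu}, and a geodesic Neville scheme in \cite{Leung}. Four lines of work are closest to the question above.
\begin{enumerate}
\item Jacobsson et al.\ \cite{Jac} prove geometric convergence of Chebyshev interpolation in normal coordinates. The curve must lie in one chart, and the rate is that of the coordinate function. Alber et al.\ \cite{Alber} apply sparse grids to analytic families of subspaces. H.~Zhang \cite{HZhang} shows that frames obtained by discrete parallel transport can be interpolated with spectral accuracy. These works analyze particular schemes.
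\item Local coordinates of $f$ are meromorphic. For a scalar meromorphic function with a known number of poles, Saff \cite{Saff} shows that rational interpolants regain the asymptotic rate. Our bounds hold for finite $d$ and need no information about poles.
\item For bounded holomorphic functions whose values are observed, the optimal error is the modulus of a Blaschke product \cite{Osi}. This is our Euclidean benchmark.
\item Zhang, Mak and Dunson \cite{GPS} predict a subspace by the dominant eigenspace of a conditional covariance matrix. For distinct nodes, our interpolant can be read as their predictor with the Szeg\H{o} kernel. We claim no novelty for this form of estimator.
\end{enumerate}
We are not aware of earlier results on the best possible error from subspace samples, or of earlier versions of \eqref{eq:Cpk} and \eqref{eq:intro_free}.

Several of our tools are classical. The recursion in Section~\ref{sec:construction} is the tangential Schur algorithm and produces a Blaschke--Potapov product \cite{Pot,BGR}. The passage to maximal minors and the power $\kappa^{p+1}$ are familiar from the matrix corona problem \cite{Fuh,Treil}, and so is the use of the curvature of the range bundle \cite{TW}. The curve in Section~\ref{sec:lower_free} is modelled on the characteristic function of a weighted Bergman shift, see \cite{BM}. We prove what we need from these sources directly.

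\paragraph{Organisation of the paper}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} treats fixed charts, constructs the interpolant and bounds its error. Section~\ref{sec:lower} constructs the curves that give the lower bounds, and Section~\ref{sec:summary} concludes.

\paragraph{Notation}
Throughout, $1\le p<n$.

\medskip
\begin{small}
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\
\midrule
$\St(n,p)$ & real $n\times p$ matrices with orthonormal columns\\
$\Gr(n,p)$ & orthogonal projectors of rank $p$ on $\R^n$\\
$[X]$ & orthogonal projector $X(X^*X)^{-1}X^*$ onto the range of $X$\\
$\sigma_1\ge\sigma_2\ge\cdots$ & singular values\\
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm, Frobenius norm\\
$\vol_k(X)$, $\vol(X)$ & $\sigma_1(X)\cdots\sigma_k(X)$, and $\det(X^*X)^{1/2}$\\
$\D$, $\|Y\|_\infty$ & open unit disc, $\sup_{z\in\D}\|Y(z)\|$\\
$\mcE_\rho$ & interior of the ellipse with foci $\pm1$ and sum of semiaxes $\rho$\\
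$\hat f$ & the interpolant of $f$
\end{tabular}
\end{small}

\section{Background}\label{sec:background}

\subsection{The Grassmann manifold}
For $P,\tilde P\in\Gr(n,p)$, the sine of the largest principal angle is $\|P-\tilde P\|=\|(I-P)\tilde P\|$. The Riemannian distance is at most $\frac\pi2\sqrt p$ times this number. For $X,\tilde X\in\R^{n\times p}$ of rank $p$, it follows that
\begin{equation}\label{eq:gap}
 \frac{\|(I-[X])\tilde X\|}{\sigma_1(\tilde X)}\le\big\|[X]-[\tilde X]\big\|\le\frac{\|(I-[X])\tilde X\|}{\sigma_p(\tilde X)} .
\end{equation}
We use two standard facts about volumes of real or complex matrices:
\begin{equation}\label{eq:vol}
 \vol(X,y)=\vol(X)\,\|(I-[X])y\|,\qquad \vol_k(AB)\le\vol_k(A)\vol_k(B).
\end{equation}
Here $(X,y)$ is a matrix $X$ of full column rank with a column $y$ appended.

The local coordinates of \cite{JZ} are as follows. For $Q\in O(n)$, split $Q^TX$ into its upper $p\times p$ block $X_1$ and its lower block $X_2$. If $X_1$ is invertible, then
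\[
 \Psi^Q([X])=X_2X_1^{-1}\in\R^{(n-p)\times p}.
\]
The chart is \emph{centered} at the span of the first $p$ columns of $Q$. In maximum-volume coordinates, $Q$ is a permutation matrix.

\subsection{Analytic curves and their samples}
We take $\D$ as the domain of analyticity. Ellipses are reduced to this case in Corollary~\ref{cor:cheb}. Let $J\subseteq(-1,1)$ be an open interval. A \emph{frame} of $f:J\to\Gr(n,p)$ is a bounded holomorphic map $Y:\D\to\C^{n\times p}$ that is real on $(-1,1)$, has rank $p$ on $J$, and satisfies $f=[Y]$ there. For $\kappa>1$, let $\mcF_\kappa$ be the class of curves on $(-1,1)$ that have a frame with
\begin{equation}\label{eq:class}
 \kappa^{-1}\le\sigma_p(Y(z))\le\sigma_1(Y(z))\le1\qquad\text{for all }z\in\D .
\end{equation}

The nodes $t_1,\dots,t_d\in J$ may be repeated. A node that occurs $m$ times supplies the derivatives of the projector $f$ of orders $0,\dots,m-1$. This covers Lagrange and Hermite data. The data set is denoted by $\mcS(f)$. We put
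\[
 b_j(z)=\frac{z-t_j}{1-t_jz},\qquad b=b_1\cdots b_d .
\]
If a scalar holomorphic function bounded by one is sampled in this way, the best worst-case error at $t$ is $|b(t)|$, see \cite{Osi}. The Grassmann counterpart is
\begin{equation}\label{eq:E}
 E(t)=\inf_{\mathcal A}\ \sup_{f\in\mcF_\kappa}\big\|\mathcal A(\mcS(f))-f(t)\big\| ,
\end{equation}
where $\mathcal A$ ranges over all maps from data sets to $\Gr(n,p)$. If $t$ is not a node, the ratio in the introduction is $\Lambda=E(t)/|b(t)|$.

Composition with $z\mapsto(z+t)/(1+tz)$ preserves $\mcF_\kappa$ and turns each $b_j$ into the factor of the transformed node. We may therefore move the evaluation point to $0$ when convenient.

\begin{lemma}\label{lem:twopoint}
Let $f,\tilde f\in\mcF_\kappa$ satisfy $\|f-\tilde f\|\le C|b|$ on $(-1,1)$ for some $C$. Then $E(t)\ge\frac12\|f(t)-\tilde f(t)\|$.
\end{lemma}
\begin{proof}
The smooth function $f-\tilde f$ vanishes to order $m$ at a node of multiplicity $m$. Hence $\mcS(f)=\mcS(\tilde f)$, and every method returns the same output for both curves. Apply the triangle inequality.
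\end{proof}

\section{Interpolation of analytic curves on the Grassmann manifold}\label{sec:main}

We first show that polynomial interpolation in a fixed chart loses the rate. We then construct an interpolant that does not, and bound its error in two ways.

\subsection{The rate in a fixed chart}
In this subsection the parameter interval is $[-1,1]$. Given $\rho>1$, choose $a$ with $1<a<\frac12(\rho+\rho^{-1})$, so that $[-a,a]\subset\mcE_\rho$. Let $U\in\St(n,p)$ and let $w$ be a unit vector with $U^Tw=0$. For $\varepsilon>0$, set
\begin{equation}\label{eq:example}
 f_\varepsilon(t)=\big[(a^2-t^2)U+\varepsilon t\,we_1^T\big],\qquad t\in[-1,1].
\end{equation}
Three samples of this basis would determine it exactly.

\begin{theorem}\label{thm:charts}
Assume one of the following.
\begin{enumerate}
\item[(i)] $\varepsilon>0$ is arbitrary, and $\Psi$ is any chart $\Psi^Q$ whose domain contains the curve $f_\varepsilon$.
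\item[(ii)] $\Psi$ is any real-analytic chart around $UU^T$, and $\varepsilon>0$ is small enough, depending on $\Psi$, $a$ and $\rho$.
\end{enumerate}
Let $q_d$ be polynomials of degree less than $d$ that map $[-1,1]$ into the image of $\Psi$. Then
\[
 \limsup_{d\to\infty}\ \max_{t\in[-1,1]}\big\|\Psi^{-1}(q_d(t))-f_\varepsilon(t)\big\|^{1/d}\ge\rho^{-1}.
\]
\end{theorem}
\begin{proof}
Suppose not, and let $G=\Psi\circ f_\varepsilon$. Since $\Psi$ is Lipschitz near the compact curve, we have $\max_{[-1,1]}\|q_d-G\|=O(\rho^{-d})$. By Bernstein's theorem \cite[Theorem 8.3]{Tref}, a function with such polynomial approximations extends holomorphically to $\mcE_\rho$. Write $G=g\circ s$, where
\[
 s(t)=\frac{\varepsilon t}{a^2-t^2},\qquad g(s)=\Psi\big([U+s\,we_1^T]\big).
\]
The function $G$ is not constant, because $\Psi$ is injective.

In case (i), the Sherman--Morrison formula gives $g(s)=g(0)+\frac{s}{1+\ell s}R$ with $\ell\in\R$ and a matrix $R\ne0$. Thus
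\[
 G(t)=g(0)+\frac{\varepsilon t}{a^2+\ell\varepsilon t-t^2}\,R .
\]
The denominator has two real roots with product $-a^2$. One of them lies in $[-a,a]\setminus\{0\}$ and is a pole of $G$ in $\mcE_\rho$, a contradiction.

In case (ii), $g$ extends holomorphically to a disc $|s|<s_0$. Choose two disjoint closed discs around $\pm a$ that lie in $\mcE_\rho$ and miss $[-1,1]$. Let $\Omega$ be their complement in the Riemann sphere. For small $\varepsilon$ we have $|s|<s_0$ on $\Omega$, so $g\circ s$ is holomorphic there. It agrees with the extension of $G$ on $[-1,1]$, and hence on the connected set $\Omega\cap\mcE_\rho$. So $G$ extends holomorphically to the whole sphere and is constant, a contradiction.
\end{proof}

\begin{remark}
The projector itself is no smoother than its coordinates. Its entry $w^Tf_\varepsilon w=s^2/(1+s^2)$ has poles that tend to $\pm a$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, no orthonormal basis of $f_\varepsilon$ extends holomorphically to $\mcE_\rho$.
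\end{remark}

\subsection{Basic construction and properties}\label{sec:construction}
Let $f$ have a frame. Put $f_0=f$ and, for $j=1,\dots,d$,
\[
 \Pi_j=f_{j-1}(t_j),\qquad \Theta_j(z)=\Pi_j+b_j(z)(I-\Pi_j).
\]
For $t\ne t_j$, let $f_j(t)$ be the projector onto $\Theta_j(t)^{-1}\ran f_{j-1}(t)$. At $t_j$, define $f_j$ by continuity. If $\Psi^Q$ is centered at $\Pi_j$, then near $t_j$ this step reads
\begin{equation}\label{eq:divdiff}
 \Psi^Q(f_j(t))=\frac{\Psi^Q(f_{j-1}(t))}{b_j(t)} .
\end{equation}
The numerator vanishes at $t_j$. So \eqref{eq:divdiff} is a divided difference, taken in a chart that changes with $j$. Let $\Theta=\Theta_1\cdots\Theta_d$.

\begin{lemma}\label{lem:factor}
Let $Y$ be a frame of $f$ with $\|Y\|_\infty\le1$. The recursion is well defined, and the following hold.
\begin{enumerate}
\item[(a)] $Y=\Theta Y_d$, where $Y_d$ is a frame of $f_d$ with $\|Y_d\|_\infty\le1$.
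\item[(b)] $\Theta$ depends only on the nodes and on $\mcS(f)$.
\item[(c)] $\Theta$ is unitary on the unit circle. On $\D$, we have $\|\Theta\|\le1$ and $\vol_{p+1}(\Theta)\le|b|$.
\item[(d)] $\vol(Y,\Theta\xi)\le|b|$ on $\D$ for every vector $\xi$ with $\|\xi\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $Y_0=Y$. Suppose that $Y_{j-1}$ is a frame of $f_{j-1}$ bounded by one, and let
\[
 Y_j=\Theta_j^{-1}Y_{j-1}=\Pi_jY_{j-1}+b_j^{-1}(I-\Pi_j)Y_{j-1}.
\]
The singularity at $t_j$ is removable, because $(I-\Pi_j)Y_{j-1}(t_j)=0$. We have $\|Y_j(z)\|\le1/|b_j(z)|$, which tends to one as $|z|\to1$. The maximum principle gives $\|Y_j\|_\infty\le1$. Since $Y_{j-1}=\Theta_jY_j$, the matrix $Y_j$ has rank $p$ on $J$. Thus $f_j$ extends analytically to $t_j$ and has the frame $Y_j$. Moreover, $\Pi_jY_j(t_j)=Y_{j-1}(t_j)$ has rank $p$. So $f_j(t_j)$ lies in the chart centered at $\Pi_j$, which justifies \eqref{eq:divdiff}.

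(b) The data of $f_{j-1}$ at $t_j,\dots,t_d$ contain $\Pi_j$. We show that they determine the data of $f_j$ at $t_{j+1},\dots,t_d$. Near a node different from $t_j$, the value $f_j(t)$ is a known smooth function of $t$ and $f_{j-1}(t)$. At $t_j$, equation \eqref{eq:divdiff} shows that the first $m$ Taylor coefficients of $f_{j-1}$ determine the first $m-1$ of $f_j$. The claim follows by induction.

(c) The matrix $\Theta_j(z)$ has $p$ singular values equal to $1$ and $n-p$ equal to $|b_j(z)|$. Apply \eqref{eq:vol}.

(d) We have $(Y,\Theta\xi)=\Theta\cdot(Y_d,\xi)$, and $\vol(Y_d,\xi)\le1$ by \eqref{eq:vol}. Now use (c).
\end{proof}

By (a), the unknown frame maps the unit ball into the ellipsoid $\{\Theta(t)\xi:\|\xi\|\le1\}$. By (b), this ellipsoid is known. We take its $p$ longest axes:
\begin{equation}\label{eq:interpolant}
 \hat f(t):=\text{projector onto a dominant $p$-dimensional left singular subspace of }\Theta(t).
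\end{equation}
Equivalently, $\hat f(t)=VV^T$, where $V\in\St(n,p)$ maximizes the volume $\vol(\Theta(t)^TV)$. Ties may be broken arbitrarily. Algorithm~\ref{alg:moving} states the scheme for distinct nodes.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Distinct nodes $t_j\in(-1,1)$, arbitrary bases $U_j$ of the samples $f(t_j)$, a point $t$
\For{$j=1$ to $d$}
 \State $\Pi_j\gets U_j(U_j^TU_j)^{-1}U_j^T$, kept in factored form
 \State $U_i\gets \Pi_jU_i+(U_i-\Pi_jU_i)/b_j(t_i)$ for all $i>j$
\EndFor
\State Return \eqref{eq:interpolant}, where $\Theta(t)=\Theta_1(t)\cdots\Theta_d(t)$
\end{algorithmic}
\caption{Lagrange interpolation in moving charts}
\label{alg:moving}
\end{algorithm}

\subsection{The interpolation error in terms of volumes}

\begin{theorem}\label{thm:volume}
Let $Y$ be a frame of $f$ with $\|Y\|_\infty\le1$. For all $t\in J$,
\begin{equation}\label{eq:volume_bound}
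 \|\hat f(t)-f(t)\|\le\frac{\sigma_{p+1}(\Theta(t))}{\sigma_p(Y(t))}
 \le\frac{|b(t)|}{\sigma_p(Y(t))\,\vol(Y(t))}.
\end{equation}
\end{theorem}
\begin{proof}
We omit the argument $t$. By Lemma~\ref{lem:factor}(a),
\[
 \|(I-\hat f)Y\|\le\|(I-\hat f)\Theta\|=\sigma_{p+1}(\Theta).
\]
With \eqref{eq:gap}, this gives the first inequality. Lemma~\ref{lem:factor}(a) also gives $\sigma_i(Y)\le\sigma_i(\Theta)$ for $i\le p$. Hence $\vol(Y)\,\sigma_{p+1}(\Theta)\le\vol_{p+1}(\Theta)\le|b|$.
\end{proof}

Wherever the right-hand side of \eqref{eq:volume_bound} is less than one, we have $\sigma_{p+1}(\Theta)<\sigma_p(Y)\le\sigma_p(\Theta)$. There, $\hat f$ is unique and real-analytic. This applies near every node, so \eqref{eq:volume_bound} shows that $\hat f$ matches the Lagrange or Hermite data.

\begin{corollary}\label{cor:cheb}
Let $Y$ be holomorphic with $\|Y\|\le1$ on $\mcE_\rho$, and real of rank $p$ on $[-1,1]$. Let $\chi:\mcE_\rho\to\D$ be the conformal map with $\chi(0)=0$ and $\chi'(0)>0$. Sample $f=[Y]$ at the zeros of the Chebyshev polynomial $T_d$, and apply the scheme in the variable $\chi(t)$. Then
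\[
 \|\hat f(t)-f(t)\|\le\frac{1}{\sigma_p(Y(t))\vol(Y(t))}\cdot\frac{2}{\rho^d-\rho^{-d}},\qquad t\in[-1,1].
\]
\end{corollary}
\begin{proof}
By symmetry, $\chi$ is real on the real axis. So $Y\circ\chi^{-1}$ is a frame on an open interval that contains $\chi([-1,1])$. The function $(b\circ\chi)/T_d$ is holomorphic on $\mcE_\rho$, and $|T_d|\ge\frac12(\rho^d-\rho^{-d})$ on the boundary. The maximum principle gives $|b(\chi(t))|\le2/(\rho^d-\rho^{-d})$ on $[-1,1]$. Apply Theorem~\ref{thm:volume}.
\end{proof}

For the curves \eqref{eq:example}, the corollary applies on every ellipse after scaling the basis.

On the class $\mcF_\kappa$, Theorem~\ref{thm:volume} gives the bound $\kappa^{p+1}|b(t)|$. To obtain the sharp constant, note that \eqref{eq:Cpk} can be written as
\begin{equation}\label{eq:Cmax}
 C_{p,\kappa}=\kappa^{p-1}\max_{1\le x\le\kappa}x\sqrt{\kappa^2-x^2}.
\end{equation}

\begin{theorem}\label{thm:fixed_upper}
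If $f\in\mcF_\kappa$ and $\kappa^{p+1}|b(t)|<1$, then
\[
 \|\hat f(t)-f(t)\|\le\frac{C_{p,\kappa}\,|b(t)|}{\sqrt{1-\kappa^{2p+2}\,b(t)^2}} .
\]
\end{theorem}
\begin{proof}
Let $Y$ satisfy \eqref{eq:class}, and let $\tau_i=\sigma_i(\Theta(t))$. Lemma~\ref{lem:factor} gives
\[
 \kappa^{-1}\le\tau_p\le\tau_1\le1,\qquad \tau_{p+1}\le\kappa^{p-1}|b(t)|/\tau_1 .
\]
By Theorem~\ref{thm:volume}, we may assume $\tau_{p+1}>0$. A unit vector $u\in\ran f(t)$ has the form $u=\Theta(t)\xi$ with $\|\xi\|\le\kappa$. Put $\eta=\|(I-\hat f(t))u\|$. Expanding $\xi$ in right singular vectors of $\Theta(t)$ yields
\[
 \kappa^2\ge\frac{1-\eta^2}{\tau_1^2}+\frac{\eta^2}{\tau_{p+1}^2}.
\]
With $x=1/\tau_1\in[1,\kappa]$, this gives
\[
 \eta^2\Big(1-\frac{\tau_{p+1}^2}{\tau_1^2}\Big)\le\tau_{p+1}^2(\kappa^2-x^2)
 \le\kappa^{2p-2}\,b(t)^2\,x^2(\kappa^2-x^2)\le C_{p,\kappa}^2\,b(t)^2 .
\]
It remains to use $\tau_{p+1}/\tau_1\le\kappa^{p+1}|b(t)|$ and to maximize over $u$.
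\end{proof}

\subsection{An error bound that is independent of the dimensions}
The factor $1/\vol(Y)$ charges for all $p$ columns of the frame. The distance from a single vector to $\ran Y$ is a quotient of two volumes. The next lemma shows that all but one direction cancel in the Laplacian of its logarithm. From now on,
\[
 \gamma:=\kappa^2-1 .
\]

\begin{lemma}\label{lem:curvature}
Let $Y$ be holomorphic and satisfy \eqref{eq:class}, and let $F:\D\to\C^n$ be holomorphic. Wherever $Z=(Y,F)$ has rank $p+1$,
\[
 \partial\bar\partial\log\frac{\vol(Z)^2}{\vol(Y)^2}\ge-\frac{\gamma}{(1-|z|^2)^2}.
\]
\end{lemma}
\begin{proof}
For a holomorphic matrix $X$ of full column rank, put $A_X=(I-[X])X'(X^*X)^{-1}X^*$. We have $\partial\log\det(X^*X)=\tr((X^*X)^{-1}X^*X')$. Applying $\bar\partial$ gives
\[
 \partial\bar\partial\log\det(X^*X)=\tr\big((X^*X)^{-1}(X')^*(I-[X])X'\big)=\|A_X\|_F^2 .
\]
For every $x\in\C^p$ we have $A_ZYx=(I-[Z])Y'x=(I-[Z])A_YYx$. Hence $A_Z[Y]=(I-[Z])A_Y$. Moreover, $[Y]A_Y=0$, and $[Z]-[Y]$ is an orthogonal projector of rank one. Therefore
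\[
 \|A_Z\|_F^2\ge\|(I-[Z])A_Y\|_F^2=\|A_Y\|_F^2-\|([Z]-[Y])A_Y\|_F^2\ge\|A_Y\|_F^2-\|A_Y\|^2 .
\]

It remains to show that $\|A_Y(z)\|^2\le\gamma/(1-|z|^2)^2$. Composition with an automorphism of $\D$ preserves \eqref{eq:class}, so by the chain rule it suffices to treat $z=0$. Let $u=Y(0)x$ be a unit vector. Then $\|x\|\le\kappa$. Parseval's identity for the bounded function $Yx$ gives $\|Y(0)x\|^2+\|Y'(0)x\|^2\le\|x\|^2$. Thus $\|A_Y(0)u\|^2\le\|Y'(0)x\|^2\le\kappa^2-1$. On the orthogonal complement of $\ran Y(0)$, the matrix $A_Y(0)$ vanishes.
\end{proof}

\begin{theorem}\label{thm:free_upper}
For all $n>p$, all $f\in\mcF_\kappa$, all nodes and all $t\in(-1,1)$,
\[
 \|\hat f(t)-f(t)\|\le\kappa\,\big(e\,(1+d/\gamma)\big)^{\gamma/2}\,|b(t)| .
\]
\end{theorem}
\begin{proof}
Since $f(t)$ has rank $p$, we have $\sigma_{p+1}(\Theta(t))\le\|(I-f(t))\Theta(t)\|$. By Theorem~\ref{thm:volume}, it is enough to prove
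\begin{equation}\label{eq:normal}
 \|(I-f(t))\Theta(t)\|\le\big(e\,(1+d/\gamma)\big)^{\gamma/2}\,|b(t)| .
\end{equation}
We may assume $t=0$. Let $Y$ be a frame of $f$ that satisfies \eqref{eq:class}. Fix a unit vector $\xi$ and put $Z=(Y,\Theta\xi)$. By \eqref{eq:vol},
\begin{equation}\label{eq:quotient}
 \vol(Z)/\vol(Y)=\|(I-[Y])\Theta\xi\|\le1 .
\end{equation}
We may assume $\vol(Z(0))>0$, and then $b(0)\ne0$ by Lemma~\ref{lem:factor}(d).

By the Cauchy--Binet formula, $\vol(Z)$ is the norm of the vector of maximal minors of $Z$. By Lemma~\ref{lem:factor}(d), this vector remains holomorphic after division by $b$. Hence
\[
 \psi=\log\frac{\vol(Z)^2}{|b|^2\vol(Y)^2}-\gamma\log(1-|z|^2)
\]
is a continuous map from $\D$ to $[-\infty,\infty)$. Outside a discrete set it is smooth. There $\partial\bar\partial\psi\ge0$, by Lemma~\ref{lem:curvature} and the identity $\partial\bar\partial\log(1-|z|^2)=-(1-|z|^2)^{-2}$. So $\psi$ is subharmonic on $\D$.

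The mean of $\log|b_j|$ over the circle $|z|=R<1$ is $\log\max(R,|t_j|)\ge\log R$. The sub-mean value inequality and \eqref{eq:quotient} give
\[
 \psi(0)\le-2d\log R-\gamma\log(1-R^2).
\]
With $R^2=d/(d+\gamma)$ we obtain
\[
 \frac{\|(I-f(0))\Theta(0)\xi\|^2}{b(0)^2}\le\Big(1+\frac\gamma d\Big)^{d}\Big(1+\frac d\gamma\Big)^{\gamma}\le\big(e\,(1+d/\gamma)\big)^\gamma ,
\]
which proves \eqref{eq:normal}.
\end{proof}

\subsection{Numerical processing}
The loop in Algorithm~\ref{alg:moving} uses only matrix products and linear systems of size $p$. It costs $O(d^2np^2)$ operations and does not depend on $t$. At a double node, let $U$ and $\dot U$ be the value and the derivative of any smooth basis of $f_{j-1}$. Then \eqref{eq:divdiff} gives $f_j(t_j)=[U+(1-t_j^2)(I-\Pi_j)\dot U]$.

The matrix $\Theta(t)$ acts as $b(t)I$ on the orthogonal complement of the ranges of all $\Pi_j$. So \eqref{eq:interpolant} reduces to a singular value decomposition of size at most $dp$. If a rough approximation of $f(t)$ is at hand, such as a nearby sample, this decomposition can be avoided.

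\begin{lemma}\label{lem:free}
Let $V\in\St(n,p)$, and let $\theta<\pi/2$ be the largest principal angle between $VV^T$ and $f(t)$. Replace $\hat f(t)$ by $[\Theta(t)\Theta(t)^TV]$. Then the outer bound in \eqref{eq:volume_bound} and the bound of Theorem~\ref{thm:free_upper} remain valid after division by $\cos\theta$.
\end{lemma}
\begin{proof}
We omit the argument $t$. For a unit vector $x\in\R^p$, put $\xi=\Theta^TVx$. By Lemma~\ref{lem:factor}(a), $\|\xi\|\ge\|Y^TVx\|\ge\sigma_p(Y)\cos\theta$. Also $\|\Theta\xi\|\ge(Vx)^T\Theta\xi=\|\xi\|^2$. So $\Theta\Theta^TV$ has rank $p$, and
\[
 \frac{\|(I-f)\Theta\xi\|}{\|\Theta\xi\|}\le\frac{\|(I-f)\Theta\|}{\sigma_p(Y)\cos\theta}.
\]
The numerator on the right is at most $|b|/\vol(Y)$ by Lemma~\ref{lem:factor}(d). For $f\in\mcF_\kappa$ it is also bounded by \eqref{eq:normal}.
\end{proof}

\section{Worst-case curves}\label{sec:lower}

We now bound the error of every method from below. By Lemma~\ref{lem:twopoint}, we need pairs of curves with equal samples. It suffices to construct them for $n=p+1$, because zero rows can be appended to the frames.

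Let all nodes lie in $[-r,r]$, $r<1$, and put $\lambda=(1-r)/(1+r)$ and $\omega=1-|z|^2$. The quantity $1-|b_j(z)|^2=(1-t_j^2)\,\omega/|1-t_jz|^2$ lies between $\lambda\omega$ and $\omega/\lambda$. So a product $\phi$ of $m$ of the factors $b_j$ satisfies
\begin{equation}\label{eq:subproduct}
 1-m\omega/\lambda\le|\phi(z)|^2\le e^{-m\lambda\omega},\qquad z\in\D .
\end{equation}

\subsection{A cascade of rotations}
Both constructions use the same matrix. Let $c_1,\dots,c_p\in(0,1]$ and $s_k=\sqrt{1-c_k^2}$. Let $\phi_1,\dots,\phi_{p+1}$ be complex numbers of modulus at most one. Define the linear map $M:(x_1,\dots,x_{p+1})\mapsto(y_0,\dots,y_p)$ by
\begin{equation}\label{eq:cascade}
 h_{p+1}=x_{p+1},\qquad
 \begin{pmatrix}y_k\\h_k\end{pmatrix}=
 \begin{pmatrix}c_k&-s_k\\s_k&c_k\end{pmatrix}
 \begin{pmatrix}x_k\\\phi_{k+1}h_{k+1}\end{pmatrix}\quad(k=p,\dots,1),\qquad
 y_0=\phi_1h_1 .
\end{equation}
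It is a product of orthogonal matrices and of scalings of single coordinates by the $\phi_k$. Summing the identities $|y_k|^2+|h_k|^2=|x_k|^2+|\phi_{k+1}h_{k+1}|^2$, we find $|h_k|\le\|x\|$ and
\begin{equation}\label{eq:energy}
 \|x\|^2-\|Mx\|^2=\sum_{k=1}^{p+1}(1-|\phi_k|^2)\,|h_k|^2 .
\end{equation}
In particular $\|M\|\le1$. Moreover, $|\det M|=|\phi_1\cdots\phi_{p+1}|$.

\subsection{Fixed dimension: the exact constant}

\begin{theorem}\label{thm:fixed_lower}
Fix $n>p$, $\kappa>1$ and $r<1$. For each $d$, choose any $d$ nodes in $[-r,r]$ and any $t\in[-r,r]$ that is not a node. Then
\[
 \lim_{d\to\infty}\frac{E(t)}{|b(t)|}=C_{p,\kappa}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:subproduct}, $b(t)\to0$. So Theorem~\ref{thm:fixed_upper} bounds the upper limit by $C_{p,\kappa}$.

\emph{The two curves.} Fix $\delta\in(1/\kappa,1)$ and $\alpha\in[\delta,1]$, and put $\beta=\sqrt{1-\alpha^2}$. In \eqref{eq:cascade}, take $c_1=\dots=c_{p-1}=\delta$ and $c_p=\delta/\alpha$. For large $d$, let $L=\lfloor(d/(p+1))^{1/(p+1)}\rfloor$. Split $b=\phi_1\cdots\phi_{p+1}$, where $\phi_k$ consists of $m_k=L^k$ factors for $k\le p$, and $\phi_{p+1}$ consists of the remaining $m_{p+1}\ge L^{p+1}$ factors. Define isometries $G_\pm$ and matrix functions $Y_\pm$ by
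\[
 G_\pm u=(u_1,\dots,u_{p-1},\alpha u_p,\pm\beta u_p)^T,\qquad Y_\pm(z)=M(z)G_\pm .
\]
The functions $Y_\pm$ are holomorphic, real on $(-1,1)$, and bounded by one.

\emph{Membership in $\mcF_\kappa$.} By \eqref{eq:subproduct}, for $k\le p$ and all $z\in\D$,
\[
 (1-|\phi_k|^2)\,|\phi_{k+1}|^2\le\frac{m_k\omega}{\lambda}\,e^{-m_{k+1}\lambda\omega}\le\frac{m_k}{\lambda^2m_{k+1}}\le\frac1{\lambda^2L}.
\]
Let $x=G_\pm u$ with $\|u\|=1$. From $h_k=s_kx_k+c_k\phi_{k+1}h_{k+1}$ we get
\[
 \sqrt{1-|\phi_k|^2}\;|h_k|\le s_k|x_k|+\frac1{\lambda\sqrt L},\qquad k\le p .
\]
Since $s_p^2\alpha^2+\beta^2=1-\delta^2$, we have $\sum_{k\le p}s_k^2|x_k|^2+|x_{p+1}|^2=1-\delta^2$. Now \eqref{eq:energy} and the triangle inequality give
\[
 \sqrt{1-\|Y_\pm(z)u\|^2}\le\sqrt{1-\delta^2}+\frac{\sqrt p}{\lambda\sqrt L}.
\]
Because $\delta>1/\kappa$ and $L\to\infty$, both $Y_\pm$ satisfy \eqref{eq:class} for large $d$.

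\emph{The distance.} The first $p-1$ columns of $Y_+$ and $Y_-$ agree, and
\[
 \vol(Y_+,Y_-e_p)=|\det M|\,|\det(G_+,G_-e_p)|=2\alpha\beta\,|b| .
\]
Hence $\|(I-[Y_+])Y_-\|=2\alpha\beta|b|/\vol(Y_+)$ by \eqref{eq:vol}. The upper bound in \eqref{eq:gap} shows that Lemma~\ref{lem:twopoint} applies. The lower bound in \eqref{eq:gap} then gives
\[
 \frac{E(t)}{|b(t)|}\ge\frac{\alpha\beta}{\vol(Y_+(t))\,\sigma_1(Y_-(t))}.
\]
As $d\to\infty$, all $\phi_k(t)$ tend to zero by \eqref{eq:subproduct}. So both $Y_\pm(t)$ tend to $\delta\binom{0}{I_p}$, and the right-hand side tends to
\[
 \alpha\beta\,\delta^{-p-1}=\delta^{1-p}\,\frac\alpha\delta\,\sqrt{\delta^{-2}-(\alpha/\delta)^2}.
\]
By \eqref{eq:Cmax}, the maximum of this expression over $\alpha\in[\delta,1]$ is $C_{p,1/\delta}$. Finally, let $\delta\downarrow1/\kappa$.
\end{proof}

\subsection{Growing dimension: the exact exponent}\label{sec:lower_free}
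We need frames for which Lemma~\ref{lem:curvature} is nearly an equality on most of the disc. For $\mu>0$ and $m\ge0$, put $N_m=\prod_{k=1}^m(k+\mu)/k$. The beta integral gives
\begin{equation}\label{eq:beta}
 \frac1{N_m}=\mu\int_0^1(1-\omega)^m\omega^{\mu-1}\,d\omega .
\end{equation}
As in \eqref{eq:cascade}, the rows are numbered $0,\dots,p$.

\begin{lemma}\label{lem:model}
For every $\mu>0$ and $p\ge1$, there is a real polynomial matrix $Y$ of size $(p+1)\times p$ whose singular values lie in $[(1+\mu)^{-1/2},1]$ on $\D$. Its range is the kernel of $v(z)^T$, where $v(z)=(v_kz^k)_{k=0}^p$ has real coefficients with
\[
 v_0=1,\qquad v_0^2+\dots+v_m^2=N_m\quad(0\le m\le p).
\]
\end{lemma}
\begin{proof}
In \eqref{eq:cascade}, take $c_k^2=k/(k+\mu)$ and $\phi_k=z$ for all $k$. Let $Y$ consist of the first $p$ columns of $M$, so that $h_{p+1}=0$. Then
\[
 \sqrt\mu\,x_k=\sqrt{k+\mu}\;h_k-z\sqrt k\;h_{k+1}.
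\]
Apply the identity $|\zeta-z\eta|^2=|\eta-\bar z\zeta|^2+(1-|z|^2)(|\zeta|^2-|\eta|^2)$ and sum over $k$:
\[
 \mu\|x\|^2\ge(1-|z|^2)\sum_{k=1}^p\big((k+\mu)|h_k|^2-k|h_{k+1}|^2\big)
 =(1+\mu)(1-|z|^2)\sum_{k=1}^p|h_k|^2 .
\]
By \eqref{eq:energy}, it follows that $\|x\|^2/(1+\mu)\le\|Y(z)x\|^2\le\|x\|^2$.

Equation \eqref{eq:cascade} also gives $c_kh_k=s_ky_k+zh_{k+1}$. Since $c_1\cdots c_k=N_k^{-1/2}$, we obtain
\[
 y_0=zh_1=\sum_{k=1}^ps_k\sqrt{N_k}\,z^ky_k .
\]
So $v^TY=0$ with $v_k=-s_k\sqrt{N_k}$ for $k\ge1$, and $v_k^2=N_k-N_{k-1}$. The range of $Y$ and the kernel of $v^T$ both have dimension $p$, so they coincide.
\end{proof}

\begin{theorem}\label{thm:free_lower}
Let $\kappa>1$ and $r<1$. There is $c=c(\kappa,r)>0$ such that, for $n>p\ge d\ge3$, for all nodes in $[-r,r]$ and all $t\in[-r,r]$,
\[
 E(t)\ge c\,\frac{d^{\gamma/2}}{\log d}\,|b(t)|,\qquad\gamma=\kappa^2-1 .
\]
\end{theorem}
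\begin{proof}
We take $n=p+1$ and move $t$ to $0$, which replaces $r$ by $2r/(1+r^2)<1$. Put $\mu=\gamma(1-1/\log d)\in(0,\gamma)$. Let $Y$ and $v$ be as in Lemma~\ref{lem:model}, and let $f=[Y]\in\mcF_\kappa$. Write $Y=\Theta Y_d$ as in Lemma~\ref{lem:factor}. Since $n-p=1$, we have $\det\Theta=b$.

\emph{A small solution of $v^TF=b$.} Write $b(z)=\sum_m\hat b_mz^m$, so that $\sum_m\hat b_m^2=1$. Define $F=(F_k)_{k=0}^p$ by
\[
 F_k(z)=v_k\sum_{m\ge k}\frac{\hat b_m}{N_{\min(m,p)}}\,z^{m-k}.
\]
This function is holomorphic on a neighbourhood of $\overline\D$. Since $\sum_{k\le\min(m,p)}v_k^2=N_{\min(m,p)}$, we have $v^TF=b$. For the same reason, the mean $A^2$ of $\|F\|^2$ over the unit circle is
\[
 A^2=\sum_m\frac{\hat b_m^2}{N_{\min(m,p)}}\le\sum_m\frac{\hat b_m^2}{N_m}+\frac1{N_p}.
\]
The sum $\sum_m\hat b_m^2(1-\omega)^m$ is the mean of $|b|^2$ over the circle $|z|^2=1-\omega$. By \eqref{eq:subproduct}, it is at most $e^{-d\lambda\omega}$. The same bound holds for $(1-\omega)^p$, because $p\ge d$. So \eqref{eq:beta} gives
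\begin{equation}\label{eq:A}
 A^2\le2\mu\int_0^\infty e^{-d\lambda\omega}\omega^{\mu-1}\,d\omega=2\,\Gamma(\mu+1)\,(\lambda d)^{-\mu}\le C(\kappa,r)\,d^{-\gamma}.
\end{equation}
In the last step we used $d^{-\mu}=e^\gamma d^{-\gamma}$ and $0<\mu<\gamma$.

\emph{A bounded perturbation.} The square matrix $(Y,e_0)$ is invertible on $\D$, since $v^TY=0$ and $v^Te_0=1$. Hence $F=Yq+b\,e_0$ with $q$ holomorphic on $\D$. The function
\[
 H=Y_d\,q+\adj(\Theta)\,e_0
\]
is holomorphic on $\D$ and satisfies $\Theta H=F$. Since $\Theta$ is unitary on the unit circle, $H=\Theta^{-1}F$ extends across the circle, and $\|H\|=\|F\|$ on it. Thus $\|H(0)\|\le A$. The real vector $\xi=H(0)/A$ therefore satisfies
\begin{equation}\label{eq:xi}
 \|\xi\|\le1,\qquad e_0^T\Theta(0)\xi=F_0(0)/A=b(0)/A .
\end{equation}

\emph{The second curve.} Put $\varepsilon=(\gamma-\mu)/(4\kappa^3)=\gamma/(4\kappa^3\log d)\le1$ and
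\[
 \tilde Y=\frac{Y+\varepsilon\,\Theta\xi\,e_1^T}{1+\varepsilon},\qquad e_1\in\R^p .
\]
Then $\|\tilde Y\|_\infty\le1$. With $\kappa'=\sqrt{1+\mu}<\kappa$, we have
\[
 \varepsilon\le\frac{\kappa^2-\kappa'^2}{\kappa'(1+\kappa)(\kappa+\kappa')}=\frac{\kappa-\kappa'}{\kappa'(1+\kappa)},
 \qquad\text{and hence}\qquad
 \sigma_p(\tilde Y)\ge\frac{1/\kappa'-\varepsilon}{1+\varepsilon}\ge\frac1\kappa .
\]
So $\tilde f=[\tilde Y]$ lies in $\mcF_\kappa$. By Lemma~\ref{lem:factor}(d) and \eqref{eq:vol}, $\|(I-f)\tilde Y\|\le\kappa^p|b|$. With \eqref{eq:gap}, this shows that Lemma~\ref{lem:twopoint} applies. Since $I-f(0)=e_0e_0^T$, equations \eqref{eq:gap} and \eqref{eq:xi} yield
\[
 E(0)\ge\tfrac12\|f(0)-\tilde f(0)\|\ge\frac{\varepsilon}{2(1+\varepsilon)}\cdot\frac{|b(0)|}{A}.
\]
Inserting \eqref{eq:A} and the value of $\varepsilon$ completes the proof.
\end{proof}

\section{Summary and outlook}\label{sec:summary}

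For curves with an analytic basis, subspace samples allow the same geometric rate as samples of the basis. Polynomial interpolation in a fixed analytic chart can miss this rate by an arbitrary margin. Divided differences in moving charts attain it.

The unavoidable loss lies in the factor in front of the rate. On the class $\mcF_\kappa$, with nodes and evaluation point in a fixed compact interval, this factor tends to $C_{p,\kappa}$ for fixed $p$. Its supremum over all dimensions is $d^{(\kappa^2-1)/2+o(1)}$. For example, if $\kappa=\sqrt3$, then the factor tends to $\frac12\,3^{(p+1)/2}$ for fixed $p$, but it never exceeds a constant multiple of $d$.

A factor $\log d$ remains between Theorems~\ref{thm:free_upper} and~\ref{thm:free_lower}, and we have not determined the transition between fixed $p$ and $p\ge d$. The scheme takes the domain of analyticity as an input. The analysis assumes exact data and exact arithmetic, and we report no numerical experiments. The effect of noise and rounding, and the case of several parameters, are left open.

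\end{document}
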